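\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the existence of internal equilibria in random evolutionary games with many strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the group size at which a large number of strategies can coexist at an equilibrium of a random evolutionary game. Consider a symmetric or asymmetric $d$-player $n$-strategy game whose payoffs are independent samples from a subgaussian law with bounded density. Fix $d$ and let $n\to\infty$. We prove that an internal equilibrium exists with exponentially small probability if $d\le5$, and that exponentially many exist with probability tending to one if $d\ge6$. For Gaussian payoffs and every $d$, the typical number of internal equilibria is exponentially smaller than the expected number. The same proofs show that a large square system of polynomials of fixed degree, with independent centred coefficients of this kind, has a positive solution with high probability if and only if the degree is at least five.
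\end{abstract}

\section{Introduction}
\subsection{Motivation from evolutionary games and random polynomial systems}

Since the work of May \cite{May}, random interactions have served as a benchmark for the question of how many types a population or an ecosystem can hold. Before asking whether a state containing all types is stable, one must know whether such an equilibrium exists. Multi-player games \cite{GT} and ecological models with higher-order interactions \cite{AS} suggest that existence becomes easier when individuals meet in groups rather than in pairs. This paper determines how large the groups have to be.

Consider an infinite population with $n$ strategies, whose frequencies $x_1,\dots,x_n$ sum to one. Individuals meet in random groups of size $d$, so each has
\[
D=d-1
\]
co-players. The composition of the co-players is an element of $\mathcal K=\{k\in\mathbb Z_{\ge0}^n:k_1+\dots+k_n=D\}$. We write $x^k=\prod_jx_j^{k_j}$, $k!=\prod_jk_j!$ and $\binom Dk=D!/k!$. In a \emph{symmetric} game, strategy $i$ earns $a_{i,k}$ against the composition $k$. In an \emph{asymmetric} game the payoff depends on the ordered list of the strategies of the co-players. The fitness of strategy $i$ is, respectively,
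\[
\pi_i(x)=\sum_{k\in\mathcal K}a_{i,k}\binom Dkx^k
\qquad\text{or}\qquad
\pi_i(x)=\sum_{j_1,\dots,j_D}a_{i,j_1,\dots,j_D}\,x_{j_1}\cdots x_{j_D}.
\]
An \emph{internal equilibrium} of the replicator dynamics is a point of the open simplex at which $\pi_1=\dots=\pi_n$. The game is \emph{random} if its payoffs are i.i.d.

Most of what is known concerns two players, two strategies, or expectations. With Gaussian payoffs and $d=2$, an internal equilibrium exists with probability $2^{1-n}$ \cite{HTG,DH16}. For symmetric Gaussian games with $n=2$ and $d\to\infty$, Can, Duong and Pham \cite{CDP22} proved that the expected number of internal equilibria is asymptotic to $\sqrt{D/2}$, and in \cite{CDP19} they estimated the probability that there are none. Duong and Han \cite{DH23} identified asymmetric Gaussian games with Kostlan--Shub--Smale systems \cite{SS,EK}, which gives the expected number
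\begin{equation}\label{eq:mean}
2^{1-n}D^{(n-1)/2}.
\end{equation}
Both \cite{CDP22} and \cite[Remark 2.2]{DH23} put forward games with $n>2$ and independent payoffs as a problem for further study, noting that the equations $\pi_i-\pi_n=0$ are then dependent.

In random polynomial theory, Subag \cite{Subag} proved that the number of \emph{all} real solutions of a Kostlan--Shub--Smale system concentrates around its mean as $n\to\infty$. This does not tell us whether a prescribed orthant contains a solution. For pairwise Lotka--Volterra models, replica computations \cite{Ros} predict that the mean number of equilibria can far exceed the typical number. We are led to ask: \emph{for which group sizes does a typical game with many strategies have an internal equilibrium?}

We treat both kinds of games through a multivariate version of the class $P^{(\gamma)}$ of \cite{CDP22}. For $\gamma\ge0$ let
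\begin{equation}\label{eq:P}
P_i(x)=\sum_{k\in\mathcal K}\xi_{i,k}\binom Dk^{\gamma}x^k,\qquad 1\le i\le n .
\end{equation}
We assume the following, with a constant $K$ independent of $n$.
\begin{quote}
\textbf{(A)} The $\xi_{i,k}$ are independent, and their laws do not depend on $i$. They have mean $0$, variance $1$, densities bounded by $K$, and $\E\exp(\xi_{i,k}^2/K^2)\le2$.
\end{quote}
Let $N_n$ be the number of points of the open simplex with $P_1=\dots=P_n$, and let $N_n^0$ be the number with $P_1=\dots=P_{n-1}=0$. A common affine change of the payoffs does not move the equilibria. Hence $N_n$ counts the internal equilibria of symmetric games when $\gamma=1$, and of asymmetric games when $\gamma=\frac12$. Setting $x_n=1$, we see that $N_n^0$ counts the positive solutions of $n-1$ independent equations of degree $D$ in $n-1$ unknowns. This includes Kac systems ($\gamma=0$) and Kostlan--Shub--Smale systems ($\gamma=\frac12$).

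\subsection{Main results}

\begin{theorem}[The critical group size is six]\label{thm:threshold}
Fix $d\ge2$ and a subgaussian law with bounded density. Let $N_n$ be the number of internal equilibria of the symmetric, or of the asymmetric, $d$-player $n$-strategy game with i.i.d.\ payoffs from this law.
\begin{enumerate}[(1)]
\item If $d\le5$, there is $c>0$ such that $\P(N_n\ge1)\le e^{-cn}$ for all large $n$.
\item If $d\ge6$, then $\P(N_n\ge e^{0.04n})\to1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

This is a consequence of a quantitative statement. Put $q=2/\pi$ and $p=1-q$. For $D\ge5$ define
\begin{equation}\label{eq:b}
b_l=\binom Dlq^{D-l}p^l,\qquad \psi_1=\frac{b_1}{1-b_0},\qquad \beta=\frac{b_0}{1-b_0-b_1},
\end{equation}
and
\[
\Sigma_D=\frac12\log\frac{D}{4(1-b_0)}-\frac{\beta(1+\psi_1)}2 .
\]
We have $\Sigma_5=0.0500\ldots$ and $\Sigma_D>0.08$ for $D\ge6$ (see Section \ref{sec:numerics}). As $D\to\infty$, $\Sigma_D=\frac12\log\frac D4-O(Dq^{2D})$.

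\begin{theorem}[Expected and typical numbers]\label{thm:main}
Fix $D\ge1$ and $\gamma\ge0$, assume (A), and let $N$ be either $N_n$ or $N_n^0$. The following hold as $n\to\infty$.
\begin{enumerate}[(1)]
\item $\E N\le(D/4)^{n/2}e^{o(n)}$. For Gaussian coefficients, $\E N=(D/4)^{n/2}e^{o(n)}$.
\item There is $c>0$ such that $\P\big(N\ge e^{-cn}(D/4)^{n/2}\big)\le e^{-cn}$ for all large $n$.
\item If $D\ge5$, then $\P\big(N\ge e^{(\Sigma_D-\delta)n}\big)\to1$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

Parts (2) and (3) give Theorem \ref{thm:threshold}. For evolutionary game theory, they show that the threshold depends neither on the symmetry of the game nor, within the stated class, on the payoff law. They also show the limits of the expected number as a measure of diversity. By \eqref{eq:mean}, an asymmetric Gaussian five-player game has exactly one internal equilibrium on average for every $n$, yet it has none outside an exponentially rare event. For random polynomial theory, they show that the concentration found in \cite{Subag} fails on an exponential scale for positive solutions, and that five is the least degree at which positive solutions are typical. To our knowledge, existence with high probability was not previously proved for any fixed $d$.

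Several ingredients come from earlier work. Weighting solutions to repair a second moment is an idea of Achlioptas and Peres \cite{AP}. Conditioning on part of the disorder for the same purpose appears, for instance, in \cite{DS}. Our treatment of the remaining variance is in the spirit of \cite{RW}, and it relies on the reverse hypercontractive inequality of \cite{MOS}.

\subsection{Organization of the paper}
Section \ref{sec:KR} sets up the notation and a weighted Kac--Rice bound. Parts (1) and (2) of Theorem \ref{thm:main} are proved in Section \ref{sec:upper}, and part (3) in Section \ref{sec:lower}. Section \ref{sec:outlook} lists open questions. The technical lemmas are proved in the Appendix.

\section{A weighted Kac--Rice bound}\label{sec:KR}

The positive constants $c,C$ may change from line to line and may depend on $D,\gamma,K$. We always take $n$ large, and error terms are uniform in the points considered. We write $\one=(1,\dots,1)$ and $\ee=\one/\sqrt n$.

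Identify $\R^{\mathcal K}$ isometrically with the symmetric tensors of order $D$, so that $\Psi(x)=x^{\otimes D}$ has coordinates $\binom Dk^{1/2}x^k$. After multiplying \eqref{eq:P} by a constant, we have
\[
P_i(x)=\ip{\xi_i}{\Phi(x)},\qquad \Phi=\Lambda\Psi,\qquad \Lambda=\operatorname{diag}\big((k!)^{1/2-\gamma}\big).
\]
The rows $\xi_i=(\xi_{i,k})_k$ are i.i.d., and both $\Lambda$ and $\Lambda^{-1}$ are bounded. Let $\Delta$ restrict a tensor to the index tuples having a repeated entry. Then $\Lambda-I=(\Lambda-I)\Delta$, and for unit vectors $z_1,\dots,z_D$,
\begin{equation}\label{eq:Delta}
|\Delta(z_1\otimes\dots\otimes z_D)|^2\le\sum_{a<b}\sum_jz_{a,j}^2z_{b,j}^2 .
\end{equation}
By telescoping, unit vectors $x,x'$ with $\|x\|_\infty,\|x'\|_\infty\le\mu$ satisfy
\begin{equation}\label{eq:C1}
|(\Phi-\Psi)(x)|\le C\mu,\qquad |(\Phi-\Psi)(x)-(\Phi-\Psi)(x')|\le C\mu|x-x'| .
\end{equation}
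The normalized fitnesses at the centre of the simplex will be important in both halves of the proof:
\[
\eta_i=\ip{\xi_i}{\Phi_*},\qquad \Phi_*=\Phi(\ee)/|\Phi(\ee)| .
\]

The next lemma is a variant of an argument in \cite{RV}. It is proved in Section \ref{sec:fourier}.

\begin{lemma}\label{lem:tail}
Let $\phi_k$ be the characteristic functions of finitely many random variables whose variances, and whose densities' $L^2$ norms, are at most $K'$. Let $a_k\in\R^r$ and $s_k\in\R$ satisfy $\sum a_ka_k^T=I_r$, $|a_k|\le\delta\le\frac12$ and $\sum s_k^2\le1$. Then, with constants depending only on $K'$ and $r$,
\[
\int_{|s|\ge M}\prod_k|\phi_k(\ip{a_k}s+s_k)|\,ds\le Ce^{-cM^2}\qquad(0\le M\le1/\delta).
\]
\end{lemma}

In particular, $\ip{\xi_1}a$ has a density bounded by $C$ for every unit vector $a$. If some $|a_k|>\frac12$ this follows from (A), and otherwise from the lemma with $M=0$.

By homogeneity we may count solutions on the positive part $\mathbb S_+$ of the unit sphere. Let $\sigma$ be the uniform probability measure on $\mathbb S_+$. The $n$ open sets $\{x_l>\frac12\max_jx_j\}$ cover $\mathbb S_+$. Relabelling the variables preserves (A), so it suffices to consider the set $U$ with $l=1$. Let $N(U)$ be the number of solutions in $U$.

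Let $\delta_\epsilon=(2\epsilon)^{-1}1_{[-\epsilon,\epsilon]}$ and $r_i=(1,\partial_2P_i(x),\dots,\partial_nP_i(x))$. Given a measurable weight $w:\R\to(0,2]$, put
\[
\Theta(x)=\sup_{\lambda,\epsilon}\frac1n\E\big[|r_1|^2\delta_\epsilon(P_1(x)-\lambda)\big],\qquad
Q(x)=\sup_{\lambda,\epsilon}\E\big[w(\eta_1)^2\delta_\epsilon(P_1(x)-\lambda)\big].
\]

\begin{lemma}\label{lem:KR}
With $W=\prod_{i\le n}w(\eta_i)$,
\[
\E[N_n(U)W]\le e^{o(n)}\Big(\frac\pi2\Big)^{n/2}\int_U\Theta^{n/2}Q^{n/2-1}\,d\sigma .
\]
The same holds for $N_n^0$ with the integrand $(\Theta Q)^{(n-1)/2}$. Moreover, $\Theta,Q\le C$ on $U$.
\end{lemma}

\begin{proof}
We count the zeros of $F(x,\lambda)=P(x)-\lambda\one$ on $U\times\R$. Since $\Phi(x)\neq0$ and the coefficients have a joint density, Sard's theorem shows that almost surely all zeros are nondegenerate. At a zero, Euler's identity gives $dP(x)x=D\lambda\one$. The coordinate vectors with indices $2,\dots,n$ span the volume $x_1$ in $\R^n/\R x$. Hence at a zero
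\[
|\det dF|=x_1^{-1}|\det(r_1,\dots,r_n)|,\qquad\text{where }x_1^{-1}\le2\sqrt n .
\]
Kac's counting formula and Fatou's lemma give
\[
\E[N_n(U)W]\le2\sqrt n\,|\mathbb S_+|\liminf_{\epsilon\to0}\int_U\int_\R\E\Big[|\det(r_1,\dots,r_n)|\prod_iw(\eta_i)\delta_\epsilon(P_i(x)-\lambda)\Big]d\lambda\,d\sigma .
\]
Since the rows are i.i.d., expanding the square of the determinant yields
\[
\E\Big[\det(r_1,\dots,r_n)^2\prod_i\delta_\epsilon(P_i(x)-\lambda)\Big]=n!\det\E\big[r_1r_1^T\delta_\epsilon(P_1(x)-\lambda)\big]\le n!\,\Theta^n .
\]
The last step is the arithmetic--geometric mean inequality. Now apply the Cauchy--Schwarz inequality, and use
\[
\int_\R\E[w(\eta_1)^2\delta_\epsilon(P_1(x)-\lambda)]^{n/2}d\lambda\le4Q^{n/2-1},\qquad |\mathbb S_+|\sqrt{n!}=e^{o(n)}(\pi/2)^{n/2}.
\]
For $N_n^0$, use $n-1$ rows, set $\lambda=0$ and omit the first entry of $r_i$.

Let $x^{(j)}$ be $x$ with its $j$th coordinate replaced by $0$, and let $f_j$ be the density of $P_1(x^{(j)})$. This variable is independent of the pair $\big(\partial_jP_1(x),\,P_1(x)-P_1(x^{(j)})\big)$. Therefore
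\begin{equation}\label{eq:Theta}
\Theta(x)\le\frac1n\Big(C+\sum_{j\ge2}\|f_j\|_\infty\,\E(\partial_jP_1(x))^2\Big).
\end{equation}
On $U$ we have $|x^{(j)}|^2\ge\frac15$ for $j\ge2$. The remark after Lemma \ref{lem:tail} now gives $\Theta,Q\le C$.
\end{proof}

\section{The expected number and upper bounds}\label{sec:upper}

\noindent\textbf{Strategy of the proof.} Most points of $\mathbb S_+$ have inner product close to $\sqrt{2/\pi}$ with $\ee$. An equilibrium at such a point tends to make the values $\eta_i$ less spread out than usual. We detect this with the weight
\[
w(\eta)^2=1-\theta\cos\eta,\qquad 0\le\theta\le\tfrac12 .
\]
Points with some large coordinates need care, because there the fitnesses are far from Gaussian. We write $x=y+z$, where $y$ keeps the coordinates larger than $n^{-1/4}$ and $z$ keeps the others, which we call small.

\begin{proposition}\label{prop:density}
Fix $c_0>0$. There are $c,C>0$, independent of $\theta$, with the following property. If $x\in U$ and $\ip x\ee>c_0$, then $V=\operatorname{Var}(P_1(x)-P_1(y))$ lies in $[c,C]$, $|z|\ge c_0/2$, and
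\[
Q(x)\le\frac{1+o(1)}{\sqrt{2\pi V}}\exp\big(-(1+c)e^{-1/2}\theta+C\theta^2\big),\qquad
\Theta(x)\le\frac{1+o(1)}{\sqrt{2\pi V}}\,\frac{DV}{|z|^2}.
\]
\end{proposition}

\begin{proof}
The vector $y$ has at most $\sqrt n$ nonzero coordinates. So $\ip y\ee\le n^{-1/4}$ and $|z|\ge\ip z\ee\ge c_0/2$. The variable $Y=P_1(x)-P_1(y)$ is the sum of the monomials containing a small coordinate. It is independent of $P_1(y)$, and each $\xi_{1,k}$ enters it with a coefficient $O(n^{-1/4})$. These coefficients are nonnegative, so
\[
V\ge|\Phi(z)|^2\ge c,\qquad \kappa:=\E[Y\eta_1]\ge\ip{\Phi(z)}{\Phi_*}\ge c\ip z\ee^D\ge c .
\]
The remaining $\xi_{1,k}$ carry only $O(n^{-D/2})$ of the variance of $\eta_1$. By Lyapunov's central limit theorem, for $\tau\in\{0,\pm1\}$ and bounded $s$,
\[
\E e^{isP_1(x)+i\tau\eta_1}=\E e^{isP_1(y)}\cdot e^{-(Vs^2+2\kappa s\tau+\tau^2)/2}+o(1).
\]
Lemma \ref{lem:tail}, applied to the terms of $Y/\sqrt V$, shows that the error is also $o(1)$ in $L^1(ds)$. Fourier inversion gives
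\[
Q(x)\le\frac1{2\pi}\int e^{-Vs^2/2}\big|1-\theta e^{-1/2}\cosh\kappa s\big|\,ds+o(1)
=\frac{\E|1-\theta e^{-1/2}\cosh\varrho G|}{\sqrt{2\pi V}}+o(1).
\]
Here $G$ is standard normal and $\varrho=\kappa/\sqrt V\in[c,1]$. Bounding the $L^1$ norm by the $L^2$ norm, the numerator is at most $1-\theta e^{-1/2}e^{\varrho^2/2}+C\theta^2$. This proves the bound on $Q$.

Let $x_j$ be small. Replacing $x$ by $x^{(j)}$ changes $V$ by $O(x_j^2)$. So the same argument with $\theta=0$ gives $\|f_j\|_\infty\le(2\pi V)^{-1/2}+o(1)$. Put $B=D!\sum_{|k|=D-1}(k!)^{-2\gamma}x^{2k}$. Separating the monomials in which $x_j$ appears exactly once, we get
\[
\E(\partial_jP_1(x))^2=B+O(x_j^2),\qquad \sum_kk_j\Phi_k(x)^2=x_j^2\big(B+O(x_j^2)\big).
\]
Sum the second identity over the small coordinates. The left side is at most $DV$, so $|z|^2B\le DV+o(1)$. The large coordinates contribute $O(n^{-1/2})$ to \eqref{eq:Theta}, and the bound on $\Theta$ follows.
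\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (1) and (2)]
Comparing the volumes of $\ell^1$ and Euclidean balls gives $\sigma(\ip x\ee\le c_0)\le(Cc_0)^n$. Since $\Theta,Q\le C$, we can fix $c_0$ so that this region contributes at most $10^{-n}$ to the bound in Lemma \ref{lem:KR}.

Next, $\int_{|z|\ge c_0/2}|z|^{-n}d\sigma\le e^{o(n)}$. Indeed, there are $e^{o(n)}$ possible supports for $y$. For a fixed set of $m$ coordinates, $1\le m\le\sqrt n$, the squared norm of the other coordinates has the law $\mathrm{Beta}(\frac{n-m}2,\frac m2)$ under $\sigma$. This law gives $[0,b]$ mass at most $e^{o(n)}b^{n/2}$, uniformly in $b\ge c_0^2/4$.

Lemma \ref{lem:KR} and Proposition \ref{prop:density} therefore give
\begin{equation}\label{eq:NW}
\E[NW]\le e^{o(n)}\Big(\frac D4\Big)^{n/2}\exp\Big(\frac n2\big(-(1+c)e^{-1/2}\theta+C\theta^2\big)\Big).
\end{equation}
Taking $\theta=0$ proves the upper bound in (1).

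For $\theta>0$, we use $\E\cos\eta_1\to e^{-1/2}$ and Hoeffding's inequality. Outside an event of exponentially small probability,
\[
\log W\ge\tfrac n2\big(-e^{-1/2}\theta-C\theta^2\big).
\]
For a small fixed $\theta$, this bound, \eqref{eq:NW} and Markov's inequality prove (2).

Finally, let the coefficients be Gaussian. An orthogonal transformation of $(P_1,\dots,P_n)$ shows that $N_n$ and $N_n^0$ have the same law. By the Edelman--Kostlan formula \cite[Section 7]{EK}, $\E N_n^0$ is $2/|\mathbb S^{n-1}|$ times the integral over $\mathbb S_+$ of the Jacobian of $\Phi/|\Phi|$. On the sphere, $d\Psi$ is $\sqrt D$ times an isometry. By \eqref{eq:C1}, the Jacobian is $(D+o(1))^{(n-1)/2}$ on $\{\|x\|_\infty<n^{-1/4}\}$. This set has $\sigma$-measure $1-o(1)$, which completes the proof of (1).
\end{proof}

\section{Existence of equilibria for six or more players}\label{sec:lower}

Throughout this section $D\ge5$.

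\medskip
\noindent\textbf{Strategy of the proof.} In the Gaussian case, parts (1) and (2) force $\E N^2/(\E N)^2$ to be exponentially large, so the plain second moment method fails. Instead, for each test point $x$ we construct a law of the coefficients under which $P(x)$ is almost zero, and we average its likelihood ratio over $x$. This law leaves the $\eta_i$ unchanged. It cancels their contribution to $P(x)$ using only the terms of order at least two in the Taylor expansion at the centre. As a result, the pair correlation has no term linear in the overlap, and the average $Z$ has a bounded second moment. We then show that $Z$ is close in $L^2$ to a variable which, by reverse hypercontractivity, is rarely small. Newton's method turns the approximate solutions into exact ones.

\subsection{Test points}

Let $X=(X_1,\dots,X_n)$ consist of the absolute values of independent standard normal variables. Write
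\[
X/|X|=\sqrt{q_X}\,\ee+\sqrt{1-q_X}\,u,\qquad u\perp\ee,\quad|u|=1 .
\]
Condition on the event, of probability $1-o(1)$, that
\[
|q_X-q|\le n^{-1/3},\quad \big||X|^2-n\big|\le n^{2/3},\quad \sum_jX_j^4\le4n,\quad \max_jX_j\le\log n .
\]
Put $q_n=q+2n^{-1/3}$ and $p_n=1-q_n$, and let $\nu$ be the conditional law of
\[
x=\sqrt{q_n}\,\ee+\sqrt{p_n}\,u .
\]
This point is a positive multiple of $X$ plus a multiple of $\ee$ with coefficient at least $\sqrt{q_n}-\sqrt{q_X}$. Hence on the support of $\nu$,
\begin{equation}\label{eq:support}
\min_jx_j\ge1/n,\qquad \|u\|_4^4\le C/n,\qquad \|u\|_\infty\le Cn^{-1/2}\log n .
\end{equation}
The \emph{overlap} of two test points $x,x'$ is $t=\ip u{u'}$. Primes always refer to $x'$. Put
\[
S(t)=(1-t^2)(1+t^2/2).
\]

\begin{lemma}\label{lem:overlap}
Under $\nu^{\otimes2}$ the following hold.
\begin{enumerate}[(a)]
\item $\nu^{\otimes2}(|t|\ge\tau)\le Ce^{-0.18n\tau^2}$ for all $\tau\ge0$.
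\item $\nu^{\otimes2}(t\ge\tau)\le e^{o(n)}S(\tau)^{n/2}\le e^{o(n)-n\tau^2/4}$ for each fixed $\tau\in[0,1)$.
\item The density of $t$ is at most $e^{o(n)}(4p)^{n/2}(1-t^2)^{(n-4)/2}$.
\end{enumerate}
\end{lemma}

The proof is in Section \ref{sec:overlap}. From now on $b_l,\psi_1,\beta$ are given by \eqref{eq:b} with $q_n,p_n$ in place of $q,p$, which changes them by $o(1)$. Define
\[
\psi(t)=\sum_{l\ge1}\psi_lt^l=\frac{\sum_{l\ge1}b_lt^l}{1-b_0},\qquad
\chi(t)=\sum_{l\ge2}\chi_lt^l=\frac{\sum_{l\ge2}b_lt^l}{1-b_0-b_1},
\]
so that $\psi=\psi_1t+(1-\psi_1)\chi$. With $\rho=0.99$, put
\[
h=\beta\chi\,\frac{1+\psi_1t}{1+\psi},\qquad
g=-\frac12\log(1-\psi^2)+h,\qquad
\tilde g=-\frac12\log\Big(1-\frac{\psi_1^2t^2}{\rho^2}\Big)+\frac{\beta\chi}{\rho^2}.
\]
These will be the exponents of the pair correlations. The next lemma, proved in Section \ref{sec:numerics}, says that they are smaller than the rates in Lemma \ref{lem:overlap}.

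\begin{lemma}\label{lem:numerics}
There is $\tau_0\in(0,\frac12)$ such that the following hold for large $n$. We have $\psi_1\le0.34$, and $\chi\ge0$ on $[-1,1]$. On $[-1,\tau_0]$, both $g$ and $\tilde g$ are at most $0.175t^2$. On $[0,1)$,
\[
g(t)\le-\tfrac12\log S(t)-0.001t^2,\qquad \tilde g(t)\le0.247t^2 .
\]
\end{lemma}

\subsection{The weights}

Let $T_l(u)$ be the symmetrization of $u^{\otimes l}\otimes\ee^{\otimes(D-l)}$, scaled to have norm one. Then
\[
\Psi(x)=\sum_{l=0}^D\sqrt{b_l}\,T_l(u),\qquad \ip{T_l(u)}{T_j(u')}=1_{l=j}\,t^l .
\]
Let $\Pi$ be the orthogonal projection onto $\Phi_*^\perp$, and put $R=\Pi\Lambda\sum_{l\ge2}\sqrt{b_l}\,T_l(u)$. To the test point $x$ we attach three vectors in $\Phi_*^\perp$:
\[
v=\frac{\Pi\Phi(x)}{|\Pi\Phi(x)|},\qquad
m=-\frac{\ip{\Phi_*}{\Phi(x)}}{\ip R{\Phi(x)}}\,R,\qquad
\tilde v=\sqrt{\psi_1/\rho}\;\Pi\Lambda T_1(u).
\]
The factor in $m$ is chosen so that $\Phi_*+m\perp\Phi(x)$.

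\begin{lemma}\label{lem:geometry}
Up to errors $O(1/n)$,
\begin{align*}
\ip v{v'}&=\psi(t),&\ip m{m'}&=\beta\chi(t),&\ip m{v'}&=-\sqrt{\beta(1-\psi_1)}\,\chi(t),\\
\ip{\tilde v}{\tilde v'}&=\psi_1t/\rho,&\ip v{\tilde v'}&=\psi_1t/\sqrt\rho,&\ip m{\tilde v'}&=0 .
\end{align*}
Moreover, $1-\ip v{v'}=(1+o(1))(1-\psi(t))$ uniformly in $x,x'$.
\end{lemma}

\begin{proof}
By \eqref{eq:Delta} and \eqref{eq:support}, $|\Delta T_l(u)|^2\le C/n$. Thus $\ip{\Lambda T_l(u)}{\Lambda T_j(u')}=1_{l=j}t^l+O(1/n)$. Since $\Phi_*$ is parallel to $\Lambda T_0$, the same holds with $\Pi\Lambda$ in place of $\Lambda$ when $l,j\ge1$. The six formulas follow, using $\beta(1-\psi_1)=b_0/(1-b_0)$.

For the last claim put $A=\Pi\Phi(x)$ and $A_0=\Psi(x)-\sqrt{b_0}\,T_0$. We have $A_0\perp T_0$ and $\Phi_*=T_0+o(1)$. So \eqref{eq:C1} gives
\[
A=A_0+o(1),\qquad A-A'=A_0-A_0'+o(|x-x'|).
\]
Since $|A_0|=|A_0'|$, it follows that $|A|^2-|A'|^2=\ip{A-A'}{A+A'}=o(|x-x'|)$. Hence $v-v'=(A_0-A_0')/|A_0|+o(|x-x'|)$. The main term has squared norm $2(1-\psi(t))\asymp|x-x'|^2$.
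\end{proof}

Let $\E_G$ denote expectation with standard Gaussian coefficients. For $a,b\in\Phi_*^\perp$ with $|a|<1$, and for a row $\xi$ with $\eta=\ip\xi{\Phi_*}$, define
\[
L_{a,b}(\xi)=\frac1{\sqrt{1-|a|^2}}\exp\Big(\eta\ip b\xi-\frac{\eta^2|b|^2}2-\frac{\ip a{\xi-\eta b}^2}{2(1-|a|^2)}\Big).
\]
This is a probability density relative to the standard Gaussian law. Under the law it defines, $\eta$ is standard normal and, given $\eta$, the vector $\Pi\xi$ is Gaussian with mean $\eta b$ and covariance $\Pi-aa^T$. In particular $\E_G[L_{a,b}\mid\eta]=1$.

With $\omega=\ip a{a'}$, $\alpha=\ip b{a'}$ and $\alpha'=\ip{b'}a$, we have
\begin{equation}\label{eq:pair}
\E_G[L_{a,b}L_{a',b'}\mid\eta]=\frac{e^{\eta^2H}}{\sqrt{1-\omega^2}},\qquad
H=\ip b{b'}-\frac{(\alpha+\alpha')^2}{4(1+\omega)}-\frac{(\alpha-\alpha')^2}{4(1-\omega)} .
\end{equation}
To see this, extend the inner product bilinearly to complex vectors. Then $L_{a,b}(\xi)$ is the average of $\exp(\ip z\xi-\frac12\ip zz)$ over $z=\eta b+isa$, with $s$ standard normal. The left side of \eqref{eq:pair} is therefore the average of $e^{\ip z{z'}}$ over independent $s,s'$, which is a two-dimensional Gaussian integral.

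Set $\varepsilon=n^{-D-10}$ and define three weights:
\[
\ell_x=L_{\sqrt{1-\varepsilon^2}\,v,\;m},\qquad \tilde\ell_x=L_{\tilde v,\;m/\rho},\qquad \bar\ell_x=1-\rho+\rho\tilde\ell_x .
\]
Since $\Phi_*+m\perp\Phi(x)$, we have $\ip\xi{\Phi(x)}=|\Pi\Phi(x)|\ip v{\xi-\eta m}$. So under the Gaussian law weighted by $\ell_x$, the value $\ip\xi{\Phi(x)}$ is centred with standard deviation $O(\varepsilon)$.

The event
\[
\cE=\Big\{\sum_i\eta_i^2\le n+n^{2/3},\ \max_i|\eta_i|\le\log n\Big\}
\]
has probability $1-o(1)$ under (A). Put
\[
Z=1_\cE\int\prod_{i=1}^n\ell_x(\xi_i)\,d\nu(x),
\]
and define $\tilde Z$ and $\bar Z$ in the same way from $\tilde\ell_x$ and $\bar\ell_x$.

We use these weights for every coefficient law. To compute with them, put $\delta_n=n^{-2}\log^4n$. Call a subspace $\mathcal V\subset\R^{\mathcal K}$ \emph{flat} if $\dim\mathcal V\le C$ and $\|T\|_\infty\le C\delta_n|T|$ for all $T\in\mathcal V$.

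\begin{lemma}\label{lem:transfer}
For test points $x,x'$ and any $z\in\R^n$, the spaces
\[
\Lambda\operatorname{span}\{T_l(u),T_l(u'):0\le l\le D\},\qquad \Lambda\operatorname{span}\{T_0,T_1(u),\dots,T_D(u),d\Psi(x)z\}
\]
are flat. Let $\zeta_i$ be the projection of $\xi_i$ on a flat subspace, and let $\zeta=(\zeta_1,\dots,\zeta_n)$. The following hold uniformly in the subspace and in $f$.
\begin{enumerate}[(a)]
\item If $0\le f(\zeta_1)\le n^Ce^{C|\zeta_1|\log n}$, then $\E f=(1+O(n^{-3/2}))\E_Gf+O(n^{-10})$.
\item If $0\le f(\zeta)\le e^{Cn\log n+C\sqrt n|\zeta|}$, then $\E f=(1+o(1))\E_Gf+O(e^{-n\log n})$.
\end{enumerate}
\end{lemma}

The proof is in Section \ref{sec:fourier}. Each of the three weights, at $x$ or at $x'$, depends only on the projection of the row on the first space, and is at most $\varepsilon^{-1}e^{C|\eta_i||\zeta_i|}$. So (b) applies to the integrands in the first and second moments of $Z,\tilde Z,\bar Z$. Part (a) applies to one weight multiplied by $1_{|\eta|\le\log n}$.

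\subsection{The second moment}

\begin{proposition}\label{prop:second}
We have $\E\tilde Z\to1$, $\E\tilde Z^2\le C$ and $\E(Z-\bar Z)^2\to0$. Moreover, let $\Gamma(x,x')=\E[1_\cE\prod_i\ell_x(\xi_i)\ell_{x'}(\xi_i)]$. For each fixed $\tau\in(0,\frac12)$,
\begin{equation}\label{eq:diag}
\int_{t\ge1-\tau}\Gamma\,d\nu^{\otimes2}\le e^{-n(\Sigma_D-C\tau)+o(n)} .
\end{equation}
\end{proposition}

\begin{proof}
The first claim follows from Lemma \ref{lem:transfer}(b) and $\E_G[\tilde\ell_x\mid\eta]=1$.

Define $\tilde\Gamma$, $\bar\Gamma$ and $\Gamma^\times$ like $\Gamma$, using the pairs $(\tilde\ell_x,\tilde\ell_{x'})$, $(\bar\ell_x,\bar\ell_{x'})$ and $(\ell_x,\bar\ell_{x'})$. By Lemma \ref{lem:transfer}(b), each of these four functions equals
\[
(1+o(1))\,\E_G\Big[1_\cE\prod_i\kappa(\eta_i)\Big]+O(e^{-n\log n}),
\]
where $\kappa(\eta)$ is the Gaussian conditional expectation of the product of the two weights. We evaluate $\kappa$ from \eqref{eq:pair}, Lemma \ref{lem:geometry} and the identities
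\begin{equation}\label{eq:bar}
\begin{aligned}
\E_G[\ell_x\bar\ell_{x'}\mid\eta]-1&=\rho\,\big(\E_G[\ell_x\tilde\ell_{x'}\mid\eta]-1\big),\\
\E_G[\bar\ell_x\bar\ell_{x'}\mid\eta]-1&=\rho^2\big(\E_G[\tilde\ell_x\tilde\ell_{x'}\mid\eta]-1\big).
\end{aligned}
\end{equation}

For the pair $(\ell_x,\ell_{x'})$, dropping the last term of $H$ gives
\[
H\le\beta\chi-\frac{\beta(1-\psi_1)\chi^2}{1+\psi}+O(1/n)=h+O(1/n).
\]
For the pair $(\tilde\ell_x,\tilde\ell_{x'})$ we have $H\le\beta\chi/\rho^2+O(1/n)$. Both $h$ and $\chi$ are nonnegative, so the definition of $\cE$ and \eqref{eq:bar} give
\begin{equation}\label{eq:Gbounds}
\Gamma\le C_\tau e^{(1+o(1))ng(t)}\quad(t\le1-\tau),\qquad
\tilde\Gamma,\ \bar\Gamma\le Ce^{(1+o(1))n\tilde g(t)}\quad(t\le1).
\end{equation}

\emph{Overlaps near one.} For the pair $(\ell_x,\ell_{x'})$ we have $1-\omega^2\ge\varepsilon^2$. The last claim of Lemma \ref{lem:geometry} also gives $1-\omega^2\ge(1-o(1))(1-\psi^2)$. Since $\varepsilon^{-4}=e^{o(n)}$,
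\[
\Gamma\le e^{o(n)}(1-\psi^2)^{-(n-4)/2}e^{nh}.
\]
Integrate this against the bound in Lemma \ref{lem:overlap}(c). Since $\psi'(1)=Dp_n/(1-b_0)$ and $2h(1)=\beta(1+\psi_1)$, on $[1-\tau,1)$ we have
\[
\frac{4p(1-t^2)}{1-\psi(t)^2}\,e^{2h(t)}=e^{-2\Sigma_D+O(\tau)+o(1)} .
\]
This proves \eqref{eq:diag}. Fix $\tau$ so small that the right side of \eqref{eq:diag} tends to $0$.

\emph{Intermediate overlaps.} Cut $[\tau_0,1-\tau]$ into a fixed number of sufficiently short intervals. By \eqref{eq:Gbounds} and Lemmas \ref{lem:overlap}(b) and \ref{lem:numerics}, the integral of $\Gamma$ over each of them is exponentially small. The same argument applies to $\tilde\Gamma$ and $\bar\Gamma$ on all of $[\tau_0,1]$, because $0.247<\frac14$.

\emph{Small and negative overlaps.} For $t\le\tau_0$, the functions $\Gamma,\tilde\Gamma,\bar\Gamma$ are at most $Ce^{0.176nt^2}$. By Lemma \ref{lem:overlap}(a), their integrals over $\{t\le\tau_0,\ |t|\ge M/\sqrt n\}$ are at most $Ce^{-0.004M^2}$. Taking $M=0$ completes the proof that $\E\tilde Z^2\le C$.

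\emph{The central window.} Fix $M$ and let $|t|\le M/\sqrt n$. Then $\psi=\psi_1t+O(1/n)$, while $\ip m{m'}$, $\alpha$ and $\alpha'$ are $O(1/n)$. The powers of $\rho$ in \eqref{eq:bar} cancel those in $\tilde v$ and $m/\rho$. Hence for each of $\Gamma,\Gamma^\times,\bar\Gamma$,
\[
\kappa(\eta)=1+\tfrac12\psi_1^2t^2+\eta^2\ip m{m'}+o(1/n)\qquad(|\eta|\le\log n).
\]
These three functions are therefore bounded on the window, and differ there by $o(1)$.

Finally, $\E(Z-\bar Z)^2=\int(\Gamma-2\Gamma^\times+\bar\Gamma)\,d\nu^{\otimes2}$ and $\Gamma^\times\ge0$. So the upper limit of this quantity is at most $Ce^{-0.004M^2}$. Let $M\to\infty$.
\end{proof}

\subsection{From positive probability to high probability}

Let $\mathcal T$ be the Markov operator that, independently for each row $\xi_i$, keeps it with probability $\rho$ and resamples it otherwise. Write $\|f\|_s=(\E f^s)^{1/s}$. Mossel, Oleszkiewicz and Sen \cite[Corollary 1.11]{MOS} proved that
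\begin{equation}\label{eq:MOS}
\|\mathcal Tf\|_{s'}\ge\|f\|_s\qquad\text{whenever }s'<s<1\text{ and }\rho\le\frac{1-s}{1-s'} .
\end{equation}
They state this for positive functions on arbitrary finite product spaces. We use it with $s=-s'=1/200$, and in that case it extends to any integrable $f\ge0$. Indeed, approximate $f$ in $L^1$ by $1/j$ plus its conditional expectation on the $j$th of a refining sequence of finite product partitions, and apply Fatou's lemma.

\begin{proposition}\label{prop:positive}
For every $\delta>0$, $\limsup_n\P(Z\le\delta)\le C\delta^{1/200}$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:second} and the Paley--Zygmund inequality, $\P(\tilde Z\ge\frac12)\ge c$. So $\|\tilde Z\|_{1/200}\ge c$, and \eqref{eq:MOS} gives $\E(\mathcal T\tilde Z)^{-1/200}\le C$.

In the definition of $\tilde Z$, bound $1_\cE$ by $\prod_i1_{|\eta_i|\le\log n}$. Lemma \ref{lem:transfer}(a) then gives
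\[
\mathcal T\tilde Z\le\int\prod_i\big(\rho\tilde\ell_x(\xi_i)+(1-\rho)(1+Cn^{-3/2})\big)\,d\nu(x).
\]
On $\cE$ the right side is at most $2\bar Z$. By Markov's inequality, $\P(\bar Z\le2\delta)\le C\delta^{1/200}+o(1)$. It remains to recall that $Z-\bar Z\to0$ in $L^2$.
\end{proof}

\subsection{From approximate to exact equilibria}

For a test point $x$ put $F_x(z,\lambda)=P(x+z)-\lambda\one$, where $z\in\ee^\perp$ and $\lambda\in\R$. Let $J_x=dF_x(0,0)$. Call $x$ \emph{good} if $\max_i|P_i(x)|\le n\varepsilon$ and $J_x$ is invertible with $\|J_x^{-1}\|\le n^3$. Let $Z_{\rm good}$ be the contribution of the good points to $Z$.

\begin{lemma}\label{lem:good}
$\E(Z-Z_{\rm good})\to0$.
\end{lemma}

\begin{proof}
Fix $x$. Under a new probability $\Q$, let the rows be i.i.d., with density proportional to $\ell_x1_{|\eta|\le\log n}$ relative to their original law. By Lemma \ref{lem:transfer}(a), the normalizing constant of one row is $1+O(n^{-3/2})$. So it suffices to show that $\Q(x\text{ is not good})=O(1/n)$.

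The same lemma shows that, for fixed $z$, an event $A$ determined by $P_i(x)$ and $dP_i(x)z$ satisfies
\[
\Q(A)\le2\,\E_G[\ell_x(\xi_i)1_A]+O(n^{-10}).
\]
In particular $\Q(|P_i(x)|>n\varepsilon)=O(n^{-2})$.

Condition on all rows but the $i$th. Choose a unit vector $(z,\lambda)\in\ee^\perp\times\R$ orthogonal to the other rows of $J_x$. The distance $d_i$ from the $i$th row to their span is at least $|dP_i(x)z-\lambda|$. Under the Gaussian law weighted by $\ell_x$, the variable $dP_i(x)z$ is centred normal. Its variance is at least
\[
\operatorname{dist}\big(d\Phi(x)z,\operatorname{span}\{\Phi_*,\Phi(x)\}\big)^2\ge c\operatorname{dist}\big(d\Psi(x)z,\operatorname{span}\{T_0,\Psi(x)\}\big)^2\ge c|z|^2 .
\]
For the last step, split $z$ into a multiple of $u$ and a vector $z_\perp\perp\ee,u$. The vector $d\Psi(x)u=p_n^{-1/2}\sum_ll\sqrt{b_l}\,T_l(u)$ is at distance at least $c$ from the span. The vector $d\Psi(x)z_\perp$ has norm $\sqrt D|z_\perp|$ and is orthogonal to every $T_l(u)$.

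Either $|z|\ge\frac12$ or $|\lambda|\ge0.8$. In both cases this normal variable falls within $n^{-2}$ of $\lambda$ with probability $O(n^{-2})$. Hence, with $\Q$-probability $1-O(1/n)$, all $d_i$ exceed $n^{-2}$. On that event $\|J_x^{-1}\|^2\le\sum_id_i^{-2}\le n^5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (3)]
With probability $1-o(1)$ we have $\sum_{i,k}\xi_{i,k}^2\le n^{2D}$. Then the second derivative of $P$ has norm at most $Cn^D$ on the ball of radius $2$. At a good point,
\[
\|J_x^{-1}\|^2\,|F_x(0,0)|\cdot Cn^D\le Cn^{-5/2}.
\]
By the Newton--Kantorovich theorem, $F_x$ has a zero with $|z|\le2n^{9/2}\varepsilon\le n^{-2}$. By \eqref{eq:support}, the point $x+z$ is positive. It lies in the hyperplane $\ip\cdot\ee=\sqrt{q_n}$, whose positive part is a dilate of the open simplex.

The good points can thus be divided into at most $N_n$ sets of diameter at most $2n^{-2}$. By the Cauchy--Schwarz inequality,
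\[
Z_{\rm good}^2\le N_nY,\qquad Y=1_\cE\int_{|x-x'|\le2n^{-2}}\prod_i\ell_x(\xi_i)\ell_{x'}(\xi_i)\,d\nu^{\otimes2}.
\]
Since $\tau$ is arbitrary in \eqref{eq:diag}, $\E Y\le e^{-n\Sigma_D+o(n)}$. So $Y\le e^{-n(\Sigma_D-\delta/2)}$ with probability tending to one. By Proposition \ref{prop:positive} and Lemma \ref{lem:good}, $Z_{\rm good}\ge1/n$ with probability tending to one. This proves the claim for $N_n$.

For $N_n^0$, keep the same $Z$ and take $F_x(z)=(P_i(x+z))_{i<n}$. Lemma \ref{lem:good} and the argument above apply with $\lambda$ omitted.
\end{proof}

\section{Summary and outlook}\label{sec:outlook}

For fixed group size and i.i.d.\ subgaussian payoffs with bounded density, we have shown that a game with many strategies typically has an internal equilibrium exactly when the groups have six or more members. Three questions are left open.

\emph{The exact growth rate.} For $D\ge5$, Theorem \ref{thm:main} places $n^{-1}\log N_n$, up to $o(1)$, between $\Sigma_D$ and a number strictly below $\frac12\log\frac D4$. The gap is exponentially small in $D$, but we have not proved that a limit exists.

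\emph{Other payoff laws and growing groups.} The bounded density enters through the Kac--Rice bound and Lemma \ref{lem:transfer}, so discrete payoffs need further arguments. Our constants depend on $d$. Allowing $d$ to grow would connect the present regime with that of \cite{CDP22}.

\emph{Stability.} Our results concern existence only. It would be interesting to know how many strategies survive at a stable equilibrium, and how this number depends on the group size.

\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:tail} and \ref{lem:transfer}}\label{sec:fourier}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $Y$ be the difference of two independent copies of the $k$th variable. It has bounded variance and a density bounded by $K'^2$. For small $c$, therefore, $\operatorname{dist}(sY,2\pi\mathbb Z)\ge c\min(|s|,1)$ with probability at least $\frac12$. Since $|\phi_k(s)|^2=\E\cos sY$, we get
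\[
|\phi_k(s)|\le e^{-c\min(s^2,1)}.
\]
Together with Plancherel's identity, this gives $\int|\phi_k|^A\le CA^{-1/2}$ for $A\ge2$.

We have $\min((a+b)^2,1)\ge\frac12\min(a^2,1)-b^2$. The sum $\sum_k\min(\ip{a_k}s^2,1)$ is nondecreasing along rays and equals $M^2$ when $|s|=M$. So the square root of the integrand is at most $Ce^{-cM^2}$ for $|s|\ge M$.

It remains to bound the integral of this square root by a constant. Ball's form of the Brascamp--Lieb inequality \cite{Ball} states that, for $f_k\ge0$ and nonzero $a_k$ with $\sum a_ka_k^T=I_r$,
\[
\int_{\R^r}\prod_kf_k\big(\ip{a_k}s/|a_k|\big)^{|a_k|^2}ds\le\prod_k\Big(\int_\R f_k\Big)^{|a_k|^2}.
\]
Discard the factors with $a_k=0$, and take $f_k(\tau)=|\phi_k(|a_k|\tau+s_k)|^{1/(2|a_k|^2)}$. Then $\int f_k\le C$ and $\sum|a_k|^2=r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
\emph{Flatness.} We may ignore the diagonal matrix $\Lambda$. It is enough to find an orthogonal basis whose elements satisfy the required inequality. Consider a symmetrized product of a vector $z$ and $D-1$ vectors from $\{\ee,u,u'\}$. By \eqref{eq:support} and $D\ge5$, its sup norm is at most $C\delta_n|z|$.

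For the first space we may assume $t\ge0$, since changing the sign of $u'$ does not change the span. Use the nonzero vectors among $T_l(u)\pm T_l(u')$. The sums have norm at least $\sqrt2$. For $l\ge1$, the differences have norm at least $|u-u'|$ and, by telescoping, sup norm at most $C\delta_n|u-u'|$. For the second space we may assume $z\perp\ee,u$. The listed vectors are then orthogonal, and $|d\Psi(x)z|=\sqrt D|z|$.

\emph{A local limit theorem.} In an orthonormal basis of a flat space of dimension $r$, we have $\zeta_1=\sum_k\xi_{1,k}a_k$ with $\sum a_ka_k^T=I_r$ and $|a_k|\le\delta:=C\delta_n$. Let $\varphi$ be the standard normal density on $\R^r$. We claim that the density $f_\zeta$ of $\zeta_1$ satisfies
\begin{equation}\label{eq:llt}
f_\zeta(y)=\varphi(y)\big(1+O(\delta(1+|y|^3))\big)\qquad\text{if }\delta(1+|y|^3)\le c .
\end{equation}
We use the classical method of exponential tilting. With $M_k(w)=\E e^{w\xi_{1,k}}$, Fourier inversion gives
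\[
f_\zeta(y)=(2\pi)^{-r}\int_{\R^r}e^{-\ip{y+is}y}\prod_kM_k(\ip{a_k}{y+is})\,ds .
\]
By (A), $\log M_k(w)=w^2/2+O(|w|^3)$ for small complex $w$. So for $|s|\le c/\delta$ the integrand is
\[
\exp\big(-\tfrac12|y|^2-\tfrac12|s|^2+O(\delta|y|^3+\delta|s|^3)\big).
\]
If $c$ is small, this region contributes the right side of \eqref{eq:llt}.

For $|s|>c/\delta$, the modulus of the integrand is at most $Ce^{-|y|^2/2}\prod_k|\phi_k(\ip{a_k}s)|$. Here $\phi_k$ is the characteristic function of the law of $\xi_{1,k}$ tilted with parameter $w_k=\ip{a_k}y$. The tilted laws have bounded variances, and their densities have squared $L^2$ norm at most $KM_k(2w_k)\le C$. By Lemma \ref{lem:tail}, this region contributes $O(e^{-c/\delta^2})\varphi(y)$. This proves \eqref{eq:llt}.

\emph{Conclusion.} For (a), apply \eqref{eq:llt} on $\{|\zeta_1|\le\log^2n\}$. For (b), apply it to every row on $\{|\zeta|\le\sqrt n\log n\}$, where
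\[
\delta\sum_i(1+|\zeta_i|^3)\le\delta\big(n+n^{3/2}\log^3n\big)=o(1).
\]
Under both laws $\E e^{c|\zeta_1|^2}\le C$, and hence $\E e^{c|\zeta|^2}\le C^n$. So the complementary events contribute at most $e^{-c\log^4n}$ in (a) and at most $e^{-cn\log^2n}$ in (b).
\end{proof}

\subsection{Proof of Lemma \ref{lem:overlap}}\label{sec:overlap}

The conditioning in the definition of $\nu$ increases probabilities by a factor of at most $1+o(1)$.

(a) Given $u'\perp\one$, the variable $\ip X{u'}$ is a centred $1$-Lipschitz function of a standard Gaussian vector. On the conditioning event it equals $t\sqrt{(p+o(1))n}$. The claim follows from Gaussian concentration, since $p/2=0.1816\ldots>0.18$.

(c) The law of $X/|X|$ is at most $2^n$ times the uniform law on the sphere. Under the uniform law, $u$ is uniform on the unit sphere of $\ee^\perp$ and independent of $q_X$. The event $q_X\ge q-n^{-1/3}$ then has probability $p^{n/2}e^{o(n)}$. Thus the law of $u$ under $\nu$ is at most $e^{o(n)}(4p)^{n/2}$ times the uniform law on $\mathbb S^{n-2}$. A coordinate on this sphere has density at most $C\sqrt n(1-t^2)^{(n-4)/2}$.

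(b) Put $s=q+p\tau$, take $r\in[0,1)$, and let
\[
Y_j=\frac{X_j^2+X_j'^2}2-\frac{X_j^2+X_j'^2-2rX_jX_j'}{2(1-rs)} .
\]
On the conditioning events, $t\ge\tau$ implies $\ip X{X'}\ge(s-o(1))n$, and so $\sum_jY_j\ge-o(n)$. A standard normal pair with correlation $r$ lies in the positive quadrant with probability $\frac14+\frac1{2\pi}\arcsin r$. It follows that
\[
(\E e^{Y_1})^2=G(r):=\frac{(1-rs)^2(1+q\arcsin r)^2}{1-r^2}.
\]
By Markov's inequality, it suffices to find $r$ with $G(r)\le S(\tau)$. The second inequality in (b) then follows from $S(\tau)\le1-\tau^2/2$.

\emph{The case $\tau\le0.8$.} Take $r=2\tau/(1+\tau)\le8/9$. Substitution gives
\[
\frac{G(r)}{1-\tau^2}=\frac{B^2}{1+r},\qquad B=\big(1-(q-\tfrac12)r\big)(1+q\arcsin r).
\]
On $[0,8/9]$ we have $\arcsin r\le r+(r^3+r^5)/6$. Indeed, $(\arcsin r-r-r^3/6)/r^5$ is increasing, and at $r=8/9$ the two sides of the inequality are $1.0949\ldots$ and $1.0984\ldots$. Since $q(q-\frac12)>0.08$ and $q/6<0.11$,
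\[
0<B\le1+\tfrac r2+r^2\epsilon,\qquad \epsilon=-0.08+0.11r+0.11r^3,\qquad\epsilon^2\le0.02 .
\]
Therefore
\[
B^2\le1+r+r^2\big(0.09+0.14r+0.13r^2+0.22r^3+0.11r^4\big).
\]
On the other hand $\tau=r/(2-r)$, so
\[
(1+r)\Big(1+\frac{\tau^2}2\Big)=1+r+\frac{r^2(1+r)}{2(2-r)^2}\ge1+r+r^2\big(0.125+0.25r+0.21r^2+0.15r^3\big).
\]
The second bracket exceeds the first by $0.035+0.11r+0.08r^2-0.07r^3-0.11r^4>0$.

\emph{The case $\tau\ge0.8$.} Take $r=s$ and put $z=\sqrt{1-\tau}\le0.45$. Using $1-s^2\le2pz^2$ and $\arccos s\ge\sqrt{2p}\,z$, we get
\[
G(s)=(1-s^2)(2-q\arccos s)^2\le8pz^2(1-0.27z)^2\le2.91z^2(1-z/2).
\]
Also $S(\tau)\ge z^2(3-3.5z^2)$. The concave function $3-3.5z^2-2.91(1-z/2)$ equals $0.09$ at $z=0$ and $0.036$ at $z=0.45$. It is therefore positive in between. \qed

\subsection{Proof of Lemma \ref{lem:numerics}}\label{sec:numerics}

For $D=5$ and $q=2/\pi$ we have, to five decimal places,
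\[
b_0=0.10457,\qquad b_1=0.29844,\qquad b_2=0.34069,\qquad b_3=0.19447 .
\]
Hence
\begin{equation}\label{eq:coeffs}
\psi_1<0.34,\quad\psi_1+\psi_2<0.72,\quad\psi_1+\psi_2+\psi_3<0.94,\quad\chi_2<0.6,\quad\beta<0.1755 .
\end{equation}
Passing from $D$ to $D+1$ multiplies $b_l$ by $q(D+1)/(D+1-l)$, which increases with $l$, and adds a new top term. So all five quantities decrease, and \eqref{eq:coeffs} holds for every $D\ge5$. In particular, for $D\ge6$,
\[
\Sigma_D>\tfrac12\log\tfrac32-0.67\cdot0.1755>0.08 .
\]
By continuity, \eqref{eq:coeffs} also holds with $q_n$ for large $n$.

\emph{Negative and small $t$.} We have $\psi(t)=((q_n+p_nt)^D-b_0)/(1-b_0)$ and $q_n>p_n$. Thus the first three derivatives of $\psi$ are positive on $[-1,1]$. It follows that $\chi\ge0$ on $[-1,1]$. For $t\le0$ it also follows that $|\psi(t)|\le\psi_1|t|$ and $\chi(t)\le\chi_2t^2$. On all of $[-1,1]$ we have $h\le\beta\chi$ and, by $-\log(1-a)\le a/(1-a)$,
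\[
-\tfrac12\log(1-\psi_1^2t^2/\rho^2)\le0.067t^2,\qquad \beta/\rho^2\le0.1791 .
\]
So $g\le\tilde g\le0.1745t^2$ for $t\le0$. For small positive $t$, both $g$ and $\tilde g$ are at most $0.1745t^2+O(t^3)$, which gives $\tau_0$. For $t\ge0$ we have $\chi\le t^2$, and hence $\tilde g\le0.247t^2$.

\emph{The bound on $g$ for $0\le t<1$.} Put $\mu=0.6+0.4t$. The coefficients of $\psi$ are nonnegative and sum to one, and the same is true of $\chi$. So \eqref{eq:coeffs} gives
\[
\chi\le\mu t^2,\qquad \psi\le t\Omega,\qquad \Omega=0.34+0.38t+0.22t^2+0.06t^3 .
\]
We have
\[
\frac{1-\Omega^2}{1-t}=(0.66+0.28t+0.06t^2)(1+\Omega)\ge0.8844+0.626t+0.332t^2\ge(1+t)(0.5+0.41\mu).
\]
In the last step the difference is $0.1384-0.284t+0.168t^2$, which has negative discriminant. Hence
\[
1-\psi^2\ge(1-t^2)\big(1+(0.5+0.41\mu)t^2\big).
\]
Using $\log(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$, we obtain
\[
\log\frac{1-\psi^2}{S(t)}\ge\frac{0.41\mu t^2}{1+(0.5+0.205\mu)t^2}.
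\]
Since $(1-\psi_1)/(1+\psi_1t)\ge0.49$, we also have
\[
2h\le\frac{0.351\chi}{1+0.49\chi}\le\frac{0.351\mu t^2}{1+0.49\mu t^2}.
\]
Subtract the second bound from the first. The common denominator is at most $2.6$, and the numerator is at least
\[
\mu t^2\big(0.059-t^2(0.1-0.05t)\big)\ge0.6\cdot0.009\,t^2 .
\]
Therefore $-\log S(t)-2g(t)\ge0.002t^2$, as required. \qed

\begin{thebibliography}{99}

\bibitem{AP} D.~Achlioptas and Y.~Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.}, 17:947--973, 2004.

\bibitem{AS} M.~AlAdwani and S.~Saavedra. Ecological models: higher complexity in, higher feasibility out. \emph{J. R. Soc. Interface}, 17:20200607, 2020.

\bibitem{Ball} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, pages 251--260. Springer, 1989.

\bibitem{CDP19} V.~H. Can, M.~H. Duong, and V.~H. Pham. Persistence probability of a random polynomial arising from evolutionary game theory. \emph{J. Appl. Probab.}, 56:870--890, 2019.

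\bibitem{CDP22} V.~H. Can, M.~H. Duong, and V.~H. Pham. On the expected number of real roots of random polynomials arising from evolutionary game theory. \emph{Commun. Math. Sci.}, 20:1613--1636, 2022. arXiv:2010.14198.

\bibitem{DS} J.~Ding and N.~Sun. Capacity lower bound for the Ising perceptron. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}, pages 816--827, 2019.

\bibitem{DH16} M.~H. Duong and T.~A. Han. On the expected number of equilibria in a multi-player multi-strategy evolutionary game. \emph{Dyn. Games Appl.}, 6:324--346, 2016.

\bibitem{DH23} M.~H. Duong and T.~A. Han. Random evolutionary games and random polynomials. arXiv:2304.13831, 2023.

\bibitem{EK} A.~Edelman and E.~Kostlan. How many zeros of a random polynomial are real? \emph{Bull. Amer. Math. Soc.}, 32:1--37, 1995.

\bibitem{GT} C.~S. Gokhale and A.~Traulsen. Evolutionary games in the multiverse. \emph{Proc. Natl. Acad. Sci. USA}, 107:5500--5504, 2010.

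\bibitem{HTG} T.~A. Han, A.~Traulsen, and C.~S. Gokhale. On equilibrium properties of evolutionary multi-player games with random payoff matrices. \emph{Theor. Popul. Biol.}, 81:264--272, 2012.

\bibitem{May} R.~M. May. Will a large complex system be stable? \emph{Nature}, 238:413--414, 1972.

\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.}, 23:1062--1097, 2013. arXiv:1108.1210.

\bibitem{RW} R.~W. Robinson and N.~C. Wormald. Almost all cubic graphs are Hamiltonian. \emph{Random Structures Algorithms}, 3:117--125, 1992.

\bibitem{Ros} V.~Ros, F.~Roy, G.~Biroli, G.~Bunin, and A.~M. Turner. Generalized Lotka--Volterra equations with random, non-reciprocal interactions: the typical number of equilibria. \emph{Phys. Rev. Lett.}, 130:257401, 2023.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015(19):9594--9617, 2015.

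\bibitem{SS} M.~Shub and S.~Smale. Complexity of Bezout's theorem II: volumes and probabilities. In \emph{Computational Algebraic Geometry}, pages 267--285. Birkh\"auser, 1993.

\bibitem{Subag} E.~Subag. Concentration for the zero set of large random polynomial systems. arXiv:2303.11924, 2023.

\end{thebibliography}
\end{document}
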